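\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{\bf On the price of Wasserstein stability for posterior contraction in the white noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a posterior distribution can contract in the white noise model if it is $L$-Lipschitz in the data, in $2$-Wasserstein distance, for a given $L\ge1$. For ground truths in balls of $B^\beta_{pp}$, $1\le p<2$, and Sobolev losses $H^s$, $0\le s<\beta+d/2-d/p$, we prove a lower bound valid for every prior with this property. An explicit spike-and-slab prior, depending on the sample size and on $\beta,p,L$, attains the bound simultaneously for all these $s$, except at one value where a factor $\sqrt{\log n}$ is left open. For $p=1$, it follows that the minimax rate is compatible with a bounded Lipschitz constant if and only if $\beta>(2d+7s)/3$, in which case one can take $L=1$. This range is strictly larger than the range $\beta>d+3s$ of rescaled Besov-Laplace priors. Strictly below the threshold, the Lipschitz constant of every minimax posterior grows polynomially in the sample size, and we find its smallest possible order.
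\end{abstract}

\section{Introduction}

Continuity of the posterior distribution with respect to the data is a basic requirement in Bayesian inverse problems and imaging \cite{S10,Sp20}. The Besov-Laplace priors of Lassas et al.~\cite{LSS09}, a standard model for spatially inhomogeneous functions, meet it in a strong form. In the white noise model, shifting an observed wavelet coefficient by $t$ moves the posterior of that coefficient by at most $|t|$ in $2$-Wasserstein distance, whatever the noise level.

Spike-and-slab and heavy-tailed priors also recover spatially inhomogeneous functions, at optimal or nearly optimal rates \cite{JS05,ACE25}. They do so through posteriors that switch from one mode to another as an observation crosses a threshold, and such a switch can be very abrupt in Wasserstein distance. This article determines how much of this instability is unavoidable.

\subsection{Existing literature and motivation}

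Dolera and Mainini \cite{DM23} gave general bounds on the Wasserstein-Lipschitz constants of posteriors, and Dolera, Favaro and Mainini \cite{DFM24} turned such bounds into a method for proving contraction rates. Dolera, Favaro and Giordano \cite{DFG24} applied the method to Besov-Laplace priors in Sobolev losses. Their Lemma 5 bounds the Lipschitz constants of the marginal posteriors uniformly in the sample size $n$ and in the frequency. Their Theorem 2 asserts that the smoothness-matching prior attains the $H^s$-rate $n^{-(\beta-s)/(2\beta+d)}$ on $B^\beta_{11}$ whenever $\beta>s+d/2$.

The latter assertion was corrected in a revised version \cite{DFGrev}, which finds the exact rates of polynomially rescaled Besov-Laplace priors. On balls of $B^\beta_{11}$, such a prior can attain the minimax rate precisely when $\beta>d+3s$, and it must then be undersmoothing and rescaled, as in Agapiou et al.~\cite{ADH21}. Two questions remain. Can another prior do better while being equally stable? Does stability by itself limit the rate, whatever the prior?

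The lower bounds on contraction rates closest to ours concern particular families: Laplace and related series priors \cite{CSV15,ACE26,DFGrev}, or all Gaussian priors \cite{AW24}. Hoffmann et al.~\cite{HRS15} treat arbitrary priors, but bound the posterior mass left outside a ball. Cvetkovi\'c and Lie \cite{CL25} bound from below the sensitivity of a given posterior to perturbations. Chakraborty et al.~\cite{CLB26} study minimax estimation under algorithmic stability constraints. To our knowledge, optimal contraction rates under a Wasserstein-Lipschitz constraint have not been determined before.

\subsection{Our contributions}

Let $1\le p<2$, $\beta':=\beta+d/2-d/p$ and $0\le s<\beta'$. The minimax rate in $H^s$-loss over balls of $B^\beta_{pp}$ is, cf.~\cite{DJKP95},
\begin{equation}\label{Eq:Minimax}
 r_n^*:=n^{-\frac{\beta-s}{2\beta+d}}\vee\Big(\frac{\log n}{n}\Big)^{\frac{\beta'-s}{2\beta'}}.
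\end{equation}
Theorem \ref{Theo:Lower} shows that no prior whose marginal posteriors are $L$-Lipschitz, $L\ge1$, can contract uniformly over such a ball faster than
\begin{equation}\label{Eq:Rate}
 r_n(L):=r_n^*\vee\Big(\frac{\log n}{Ln^2}\Big)^{\frac{2(\beta'-s)}{8\beta'+d}}.
\end{equation}
The prior may depend on $n$ and $\beta$, and it need not be a product measure or log-concave. Theorem \ref{Theo:Upper} gives a prior, depending on $n,\beta,p,L$, that satisfies the constraint and attains \eqref{Eq:Rate} for all $s\in[0,\beta')$ other than
\begin{equation}\label{Eq:Sstar}
 s_*:=\frac{3p\beta-2(2-p)d}{8-p}.
\end{equation}
At $s=s_*$ our two bounds differ by a factor $\sqrt{\log n}$. They still show that a minimax posterior with bounded Lipschitz constant exists if and only if $s<s_*$ (Corollary \ref{Cor:Threshold}). For $p=1$, the rate $n^{-(\beta-s)/(2\beta+d)}$ is thus attainable in the following ranges.
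\begin{center}
\begin{tabular}{ll}
\hline
Rescaled Besov-Laplace priors \cite{DFGrev} & $\beta>d+3s$\\
Priors with bounded Lipschitz constant (this article) & $\beta>2d/3+7s/3$\\
Arbitrary estimators & $\beta>d/2+2s$\\
\hline
\end{tabular}
\end{center}

The lower bound has a simple mechanism. To detect a large coefficient, the posterior must carry mass away from zero as the observation grows. It can do so at bounded Wasserstein speed only if some mass already lies along the way. That mass must be present at most of the locations where the coefficient could occur, and so it inflates the posterior spread. The matching prior places just enough mass along the way. Its posteriors can be strongly bimodal, so that their stability does not follow from the Poincar\'e constant estimates used in \cite{DFG24,DFGrev}; see Remark \ref{Rem:Poincare}.

\subsection{Organisation of the paper}

Section \ref{Sec:Setting} fixes the model and the notion of stability. Section \ref{Sec:Main} presents the prior and the main results, and Section \ref{Sec:Discussion} lists what remains open. The lemmas behind the theorems are proved in Section \ref{Sec:Proofs}. No result of \cite{DFG24,DFGrev} is used in the proofs.

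\section{On Wasserstein stability in the white noise model}\label{Sec:Setting}

\subsection{Preliminaries and notation}

Let $\{\psi_l\}_{l\ge1}$ be a sufficiently regular orthonormal wavelet basis of $L^2=L^2([0,1]^d)$, ordered by resolution level \cite[Section 4.3]{GN16}. We identify $f$ with its coefficients $(f_l)$, and $\psi_l$ with the $l$-th unit sequence. As in \cite{DFG24}, we write $B^\beta_p$ for $B^\beta_{pp}$ and use the norms
\[
 \|f\|_{B^\beta_p}^p=\sum_{l\ge1}l^{p\beta'/d}|f_l|^p,\qquad \|f\|_{H^s}^2=\sum_{l\ge1}l^{2s/d}f_l^2 .
\]
Throughout, $1\le p<2$, $0\le s<\beta'$, and $\Bcal:=\{f:\|f\|_{B^\beta_p}\le B\}$ for some $B>0$. The constants implicit in $\lesssim$, $\gtrsim$ and $\simeq$, and the meaning of `large $n$', depend at most on $\beta,p,s,d,B$. They never depend on $L$ or on the prior.

We write $\Wcal_2$ for the $2$-Wasserstein distance, built on the absolute value for measures on $\R$ and on the $H^s$-norm for measures on functions. We set $\mu[\phi]:=\int\phi\,d\mu$, and use the same symbol for a measure and its density. We need the following part of \cite[Theorem 8.3.1]{AGS08}. Let $(\nu_x)_{x\in\R}$ be a weakly continuous curve of probability measures on $\R$ with finite second moments. If a jointly measurable velocity $\tau_x(\theta)$ satisfies
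\begin{equation}\label{Eq:Continuity}
 \frac{d}{dx}\nu_x[\phi]=\nu_x[\phi'\tau_x]\quad\text{for all }\phi\in C_c^\infty(\R),\qquad \sup_x\nu_x[\tau_x^2]\le L^2,
\end{equation}
then $x\mapsto\nu_x$ is $L$-Lipschitz in $\Wcal_2$.

\subsection{The Gaussian white noise model, priors and posteriors}

We observe $X=X^{(n)}$ with coordinates
\[
 X_l=f_l+W_l/\sqrt n,\qquad l\in\N,
\]
where $f\in L^2$ and the $W_l$ are independent standard normal variables. We denote the law of $X$ by $P_f$ and the expectation by $E_f$. These laws are mutually equivalent, so `almost every $x$' is unambiguous.

A prior $\Pi$ is any Borel probability measure on $L^2$, and $\Pi(\cdot|X)$ is its posterior. For a finite set $I\subset\N$, let $\pi_I(\cdot|x_{I^c})$ be the conditional law of $f_I=(f_l)_{l\in I}$ given $X_{I^c}=x_{I^c}$ in the Bayesian model. By Bayes' formula, the posterior law of $f_I$ is
\begin{equation}\label{Eq:BlockPost}
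 \Pi_I(d\theta|x)\propto e^{-n|\theta-x_I|^2/2}\,\pi_I(d\theta|x_{I^c}),\qquad\theta\in\R^I.
\end{equation}
This is defined for all $x_I$, and is weakly continuous in $x_I$. We abbreviate $\Pi_{\{l\}}$ to $\Pi_l$.

\subsection{Stable priors}

We call $\Pi$ \emph{$L$-stable}, at sample size $n$, if for every $l$ and almost every $x$,
\begin{equation}\label{Eq:Stable}
 \Wcal_2\big(\Pi_l(\cdot|x+t\psi_l),\Pi_l(\cdot|x+t'\psi_l)\big)\le L|t-t'|\qquad\text{for all }t,t'\in\R .
\end{equation}
For product priors, this says that the marginal Lipschitz constants studied in \cite{DFG24} are at most $L$. All Besov-Laplace priors are $1$-stable; see the comment after \eqref{Eq:Stein}.

If $\Pi$ is an $L$-stable product prior on $H^s$, coupling the coordinates independently gives
\begin{equation}\label{Eq:FullStable}
 \Wcal_2\big(\Pi(\cdot|x+g),\Pi(\cdot|x)\big)\le L\|g\|_{H^s},\qquad g\in H^s.
\end{equation}
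Conversely, for any prior, \eqref{Eq:FullStable} for a single $s$ implies \eqref{Eq:Stable}, by projection on the $l$-th coordinate. Our lower bound assumes only the weaker of these two properties, while our prior has the stronger one for every $s$.

\section{Main results}\label{Sec:Main}

\subsection{Spike-and-slab priors with two slopes}\label{Sec:Prior}

Let $a\ge a_0:=10^4$ and $1\le L\le e^{a^2}$; numerical constants are not optimised. Define a probability measure on $\R$ by
\begin{equation}\label{Eq:OneDimPrior}
 \pi_{a,L}(d\theta)\propto\delta_0(d\theta)+\rho\,e^{-V(\theta)}d\theta,\qquad V(\theta):=a|\theta|+100a(|\theta|-h)_+,
\end{equation}
where
\[
 h:=\frac{\log(La^2)}{2a},\qquad \rho:=\frac{10h^2}{aL^2}.
\]
For $L>e^{a^2}$ set $\pi_{a,L}:=\pi_{a,e^{a^2}}$. At unit noise level, $a$ is the order of the threshold. The steeper slope beyond $h$ holds the slab posterior near the origin until the atom has been emptied, so that the switch between modes takes place over the distance $h$ only.

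For $n\ge3$ and $L\ge1$, let
\begin{equation}\label{Eq:Levels}
 N_0:=n^{\frac{d}{2\beta+d}},\qquad N_1:=\Big(\frac n{\log n}\Big)^{\frac d{2\beta'}},\qquad N_2:=\Big(\frac{Ln^2}{\log n}\Big)^{\frac{2d}{8\beta'+d}},
\end{equation}
so that $r_n(L)=N_0^{-(\beta-s)/d}\vee(N_1\wedge N_2)^{-(\beta'-s)/d}$. If $L\ge n^{d/(4\beta')}$ then $N_2\ge N_1$. In the construction we therefore replace $L$ by $L\wedge n^{d/(4\beta')}$, which does not change $r_n(L)$. Put
\[
 z_l:=1\vee\Big(\frac l{N_0}\Big)^{\frac{p(2\beta+d)}{2d}},\qquad
 \alpha_l:=\Big(\frac{z_l\log^2(eLz_l)}{L^2}\Big)^{\frac1{8-p}},\qquad
 a_l:=a_0\vee\sqrt{80\log z_l}\vee\alpha_l .
\]
The prior $\Pi^{n,L}$ makes the coefficients independent, with
\begin{equation}\label{Eq:Prior}
 \sqrt n f_l\sim\pi_{a_l,L}\quad\text{if }l\le N_1\wedge N_2,\qquad f_l=0\quad\text{otherwise}.
\end{equation}
It depends neither on $s$ nor on $B$.

\subsection{Strong posterior contraction rates for stable priors}

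We begin with the lower bound.

\begin{theorem}\label{Theo:Lower}
Let $1\le p<2$, $0\le s<\beta'$ and $B>0$.

\emph{(i)} There is $c>0$ such that, for all large $n$, all $L\ge1$ and every $L$-stable prior $\Pi$,
\[
 \sup_{f_0\in\Bcal}E_{f_0}\Pi\big(f:\|f-f_0\|_{H^s}>c\,r_n(L)\,\big|\,X\big)\ge\frac1{200}.
\]

\emph{(ii)} Let $L_n\ge1$, let $\Pi^n$ be $L_n$-stable at sample size $n$, and let $\xi_n=o(r_n(L_n))$. Then, for all $f_0$ in a residual subset of $B^\beta_p$,
\[
 \limsup_{n\to\infty}E_{f_0}\Pi^n\big(f:\|f-f_0\|_{H^s}>\xi_n\,\big|\,X^{(n)}\big)>0 .
\]
\end{theorem}

\begin{proof}
(i) With $r_n^*$ in place of $r_n(L)$, the bound is classical and holds for every prior, since a posterior draw is a randomised estimator. It follows from \cite[Theorem 2.5]{T09}, applied with a small $c_1>0$ to two families of hypotheses. The first is a Varshamov-Gilbert subset of $\{c_1n^{-1/2}\sum_{N<l\le2N}\pm\psi_l\}$ with $N=\lceil N_0\rceil$. The second is $\{0\}\cup\{c_1\sqrt{(\log n)/n}\,\psi_l:N<l\le2N\}$ with $N=\lceil N_1\rceil$. If $r_n(L)>r_n^*$, then $N_2\le N_1$ and $r_n(L)=N_2^{-(\beta'-s)/d}$, and the claim is Lemma \ref{Lem:Block}(i).

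(ii) Let $F_k$ be the set of $f_0\in B^\beta_p$ for which the displayed expectation is at most $1/400$ for all $n\ge k$. It is closed, by Fatou's lemma, the embedding $B^\beta_p\subset H^s$ and the continuity of $f_0\mapsto P_{f_0}$ in total variation. Translating a prior preserves \eqref{Eq:Stable}, so (i) holds on balls of any centre and radius. Hence $F_k$ has empty interior, and $\bigcup_kF_k$ is meagre.
\end{proof}

The prior \eqref{Eq:Prior} attains this bound.

\begin{theorem}\label{Theo:Upper}
Let $1\le p<2$, $\beta'>0$ and $B>0$. For $n\ge3$ and $L\ge1$, the prior $\Pi^{n,L}$ is $L$-stable. For every $s\in[0,\beta')$ with $s\ne s_*$, and all large $n$,
\[
 \sup_{f_0\in\Bcal}E_{f_0}\int\|f-f_0\|_{H^s}^2\,\Pi^{n,L}(df|X)\lesssim r_n(L)^2 .
\]
Consequently, for all sequences $L_n\ge1$ and $M_n\to\infty$,
\[
 \sup_{f_0\in\Bcal}E_{f_0}\Pi^{n,L_n}\big(f:\|f-f_0\|_{H^s}>M_nr_n(L_n)\,\big|\,X^{(n)}\big)\to0 .
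\]
If $s=s_*\ge0$, both conclusions hold with the rate multiplied by $\sqrt{\log n}$.
\end{theorem}

\begin{proof}
Multiplying both the parameter and the data by $\sqrt n$ leaves Lipschitz constants unchanged, so stability follows from Lemma \ref{Lem:Stable}. The moment bound is Lemma \ref{Lem:Sum}, and Markov's inequality gives the contraction rate.
\end{proof}

Call a sequence of priors \emph{minimax} if the expected posterior mass outside the $H^s$-ball of radius $M_nr_n^*$ around $f_0$ tends to zero, uniformly over $f_0\in\Bcal$, for every $M_n\to\infty$.

\begin{corollary}\label{Cor:Threshold}
Let $1\le p<2$ and $0\le s<\beta'$. A minimax sequence of $L_n$-stable priors with $\sup_nL_n<\infty$ exists if and only if $s<s_*$, and then one can take $L_n=1$. If $s>s_*$, a minimax sequence of $L_n$-stable priors exists if and only if $\liminf_nL_n/L_n^*>0$, where
\[
 L_n^*:=\begin{cases}
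 n^{\frac{d(8-p)(s-s_*)}{2p(2\beta+d)(\beta'-s)}}\,\log n, & s_*<s<p\beta'/2,\\[6pt]
 (n/\log n)^{\frac d{4\beta'}}/\log n, & p\beta'/2\le s<\beta'.
 \end{cases}
\]
\end{corollary}

\begin{proof}
For large $n$, the first term in \eqref{Eq:Minimax} dominates exactly when $s<p\beta'/2$, and $s_*<p\beta'/2$. Moreover,
\[
 \frac{4(\beta'-s)}{8\beta'+d}-\frac{\beta-s}{2\beta+d}=\frac{d(8-p)(s_*-s)}{p(8\beta'+d)(2\beta+d)},\qquad
 \frac{4(\beta'-s)}{8\beta'+d}<\frac{\beta'-s}{2\beta'} .
\]
Thus, for fixed $L$, the ratio $r_n(L)/r_n^*$ is bounded if $s<s_*$ and diverges otherwise, logarithmically so if $s=s_*$. For $s>s_*$, $L_n^*$ is the value of $L$ at which the two terms in \eqref{Eq:Rate} are equal. Now apply Theorems \ref{Theo:Lower} and \ref{Theo:Upper}.
\end{proof}

For example, take $d=1$, the space $B^2_1$ and the $H^1$-loss. The minimax rate is $((\log n)/n)^{1/6}$, and attaining it requires a Lipschitz constant of order $n^{1/6}(\log n)^{-7/6}$. With a bounded constant, the best rate is $((\log n)/n^2)^{1/13}$.

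Condition \eqref{Eq:Stable} involves all data, including very unlikely ones, whereas the revised analysis in \cite{DFGrev} uses only local Lipschitz bounds. If accuracy is measured by the expected Wasserstein distance to the truth, as in \cite{DFM24,DFG24}, a local condition already forces the lower bound. Note that if $X\sim P_0$ and $0\le t\le Bl^{-\beta'/d}$, then $X+t\psi_l$ is an observation generated by the ground truth $t\psi_l\in\Bcal$.

\begin{proposition}\label{Prop:Local}
Let $1\le p<2$, $0\le s<\beta'$, $L\ge1$, and let $n$ be large. Let $\Pi$ be a prior such that, with $P_0$-probability at least $1/2$, the inequality in \eqref{Eq:Stable} holds at $x=X$ for all $l$ and all $t,t'\in[0,Bl^{-\beta'/d}]$. Then
\[
 \sup_{f_0\in\Bcal}E_{f_0}\Wcal_2\big(\Pi(\cdot|X),\delta_{f_0}\big)\gtrsim r_n(L).
\]
\end{proposition}

\begin{proof}
The bound $r_n^*$ follows from the classical part of Theorem \ref{Theo:Lower}(i) and Markov's inequality. The remaining case is Lemma \ref{Lem:Block}(ii).
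\end{proof}

\begin{remark}[The obstruction is Bayesian]
Soft thresholding is a $1$-Lipschitz function of the data, and at threshold $a\ge a_0$ it satisfies the risk bound of Lemma \ref{Lem:Risk} without the term $\omega(a,L)$ \cite{DJ94}. The proof of Lemma \ref{Lem:Sum}, with $\alpha_l=0$ and cut-off $N_1$, then shows that it attains $r_n^*$ for all $s\in[0,\beta')$. The additional term in \eqref{Eq:Rate} therefore arises only because the Lipschitz map is required to be a posterior.
\end{remark}

\begin{remark}[The case of bounded variation]
For $d=p=\beta=1$ we have $s_*=1/7$, so the $1$-stable prior $\Pi^{n,1}$ attains the $L^2$-rate $n^{-1/3}$ on $B^1_1$. This case was singled out in \cite[Remark 3]{DFG24}, and it lies outside the range $\beta>d+3s$. When $s<s_*$, the quantities $T_l'$ and $T_l''$ in the proof of Lemma \ref{Lem:Sum} are bounded by a multiple of $S_0$ times a negative power of $l/N_0$. Summing over dyadic blocks then extends the upper bound to balls of $B^\beta_{p\infty}$, and hence to balls of $BV([0,1])\subset B^1_{1\infty}$.
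\end{remark}

\subsection{Applications to derivative estimation}

Because $\Pi^{n,1}$ does not depend on $s$, a single non-expansive posterior recovers a range of derivatives by differentiation of its draws.

\begin{corollary}
Let $1\le p<2$, and let $k\in\N_0^d$ be a multi-index with $|k|<s_*$. Then, for every $M_n\to\infty$,
\[
 \sup_{f_0\in\Bcal}E_{f_0}\Pi^{n,1}\Big(f:\|\partial^kf-\partial^kf_0\|_{L^2}>M_nn^{-\frac{\beta-|k|}{2\beta+d}}\,\Big|\,X^{(n)}\Big)\to0 .
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{Theo:Upper} with $s=|k|$ and the inequality $\|\partial^kg\|_{L^2}\lesssim\|g\|_{H^{|k|}}$.
\end{proof}

For $d=p=1$, the first derivative is thus recovered at the optimal rate when $\beta>3$. Rescaled Besov-Laplace priors need $\beta>4$ to be optimal in $H^1$.

\section{Discussion}\label{Sec:Discussion}

For $p<2$, the stability of Besov-Laplace posteriors can be kept, with the same constant, on a strictly larger range of optimality than these priors offer. That range ends at $s_*$, and no choice of prior extends it. We have not determined the exact power of the logarithm at $s=s_*$.

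\subsection{Adaptation}

Theorem \ref{Theo:Lower} covers hierarchical priors, but the prior in Theorem \ref{Theo:Upper} uses $\beta$ and $p$. We do not know whether \eqref{Eq:Rate} can be attained adaptively. Some dependence on $n$ is needed for a $1$-stable product prior to leave the log-concave class. Indeed, $1$-stability makes each posterior mean $x+n^{-1}(\log g_n)'(x)$ a $1$-Lipschitz function, where $g_n$ is the convolution of the marginal prior with $N(0,1/n)$. Hence $g_n$ is log-concave, and if this holds for all $n$, so is the marginal prior.

\subsection{Beyond the quadratic Wasserstein distance and the white noise model}

The exponents in \eqref{Eq:Rate} are tied to $\Wcal_2$ through the Cauchy-Schwarz inequality in Lemma \ref{Lem:Valley}, and we expect other Wasserstein distances to give other thresholds. That lemma applies to general exponential tilts, while Lemma \ref{Lem:FiniteDim} uses the Gaussian noise. Extending the latter is the main missing step towards lower bounds in models such as density estimation.

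\section{Proofs}\label{Sec:Proofs}

Both bounds are governed by the function
\[
 \omega(a,L):=\frac{\log^2(La^2)}{L^2a^6},\qquad a\ge2,\quad L\ge1 .
\]
It measures the variance that an $L$-Lipschitz posterior must leave on a null coordinate in order to respond to a signal of size $a$. Implicit constants are universal, except in Lemmas \ref{Lem:Block} and \ref{Lem:Sum}.

\subsection{Lower bounds}

The first lemma quantifies the cost of moving mass through a region of small probability. A similar principle, for Lipschitz images of Gaussian measures, appears in \cite{SDDD22}.

\begin{lemma}\label{Lem:Valley}
Let $\mu$ be a probability measure on $\R$ with everywhere finite Laplace transform, mean $m$ and variance $v$, and let $\mu_t(d\theta)\propto e^{t\theta}\mu(d\theta)$. Let $a\ge2$ and $L\ge1$. If $t\mapsto\mu_t$ is $L$-Lipschitz in $\Wcal_2$ on $[0,a]$ and $\mu_a([m+2/a,\infty))\ge1/2$, then $v\ge e^{-8}\omega(a,L)$.
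\end{lemma}

\begin{proof}
By translation, take $m=0$. With $u:=a^2v$ and $D:=La^2$, the claim reads $u\ge e^{-8}D^{-2}\log^2D$. Since $\log^2D\le D$, we may assume that $u<e^{-8}\wedge D^{-1}$.

Take a smooth $\phi$ with $\phi=0$ on $(-\infty,1/a]$, $\phi=1$ on $[2/a,\infty)$ and $0\le\phi'\le2a$. Set
\[
 F(t):=\int\phi\,e^{t\theta}d\mu,\qquad H(t):=\int(1-\phi)e^{t\theta}d\mu,\qquad g(t):=\mu_t[\phi]=\frac{F(t)}{F(t)+H(t)} .
\]
Jensen's inequality gives $F+H\ge1$, and Chebyshev's gives $g(0)=F(0)\le\mu([1/a,\infty))\le u$. As $g(a)\ge1/2$, there is $t\in(0,a]$ with $F(t)=H(t)\ge1/2$. By convexity of $\log F$, we have $F'(t)/F(t)\ge a^{-1}\log(1/(2u))$. Also $H'(t)/H(t)\le2/a$, since $1-\phi$ vanishes beyond $2/a$. Therefore
\[
 g'(t)=\frac14\Big(\frac{F'(t)}{F(t)}-\frac{H'(t)}{H(t)}\Big)\ge\frac{\log(1/u)-\log2-2}{4a}\ge\frac{\log D}{8a}.
\]
On the other hand, Taylor's formula along an optimal coupling of $\mu_t$ and $\mu_{t'}$ gives, for $t'\in[0,a]$,
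\[
 |g(t')-g(t)|\le\mu_t[(\phi')^2]^{1/2}L|t'-t|+\tfrac12\|\phi''\|_\infty L^2|t'-t|^2 .
\]
Since $F+H\ge1$ and $t\le a$, we have $\mu_t[(\phi')^2]\le4a^2\mu_t([1/a,2/a])\le4e^2a^2u$. Hence $g'(t)\le2eLa\sqrt u$. Comparing the two bounds yields $\sqrt u\ge(\log D)/(16eD)$, and $(16e)^2<e^8$.
\end{proof}

We will combine this lemma with the following implication, valid for $N\ge2$:
\begin{equation}\label{Eq:Implication}
 N\omega(a,L)\lesssim a^2\quad\Longrightarrow\quad La^4\gtrsim\sqrt N\log N .
\end{equation}
Indeed, the hypothesis reads $N\log^2(La^2)\lesssim L^2a^8$. It gives $N\lesssim(La^2)^4$, hence $\log N\lesssim\log(La^2)$, and the conclusion follows by substituting back.

Contraction in probability does not control posterior variances at typical data, since these may be dominated by a set of small posterior mass. The next proof finds some data point at which the variances are small. It does so by following the log-Laplace transform along a Brownian path, a device in the spirit of stochastic localisation \cite{E13}.

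\begin{lemma}\label{Lem:FiniteDim}
Let $\pi$ be a probability measure on $\R^N$, $N\ge2$, and let $\nu_x(d\theta)\propto e^{-|\theta-x|^2/2}\pi(d\theta)$. Suppose that, for all $x$ and $i$, the $i$-th marginal of $\nu_{x+te_i}$ is $L$-Lipschitz in $t$ with respect to $\Wcal_2$, where $L\ge1$. Let $A\ge24$ and $Z\sim N(0,I_N)$, and call $y\in\R^N$ \emph{recovered} if
\[
 E\,\nu_{y+Z}(\theta:|\theta-y|>A/8)\le1/32 .
\]
If $0$ is recovered, and both $Ae_i$ and $-Ae_i$ are recovered for at least $N/2$ indices $i$, then $LA^4\gtrsim\sqrt N\log N$.
\end{lemma}

\begin{proof}
Let $T:=(A/8)^2$, and let $C_y$ be the closed ball of radius $A/8$ around $y$. The function $\Lambda(x):=\log\int e^{\langle x,\theta\rangle}d\nu_0$ is smooth and convex, vanishes at $0$, and has the covariance matrix of $\nu_x$ as its Hessian. Put $\Phi(x):=\Lambda(x)+\Lambda(-x)$.

\emph{Step 1: the posterior at noiseless data.} Let $y$ be recovered, and set $Y(z):=\int_{C_y}e^{\langle z,\theta-y\rangle}d\nu_y$. Then
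\[
 EY(Z)\le e^{T/2}\nu_y(C_y),\qquad \nu_{y+z}(C_y)=\frac{Y(z)}{\int e^{\langle z,\theta-y\rangle}d\nu_y}.
\]
By Markov's inequality, each of the events $\{\nu_{y+Z}(C_y)<1/2\}$ and $\{Y(Z)>16e^{T/2}\nu_y(C_y)\}$ has probability at most $1/16$. The same holds for $-Z$. So, with probability at least $3/4$, for both signs,
\[
 \int e^{\pm\langle Z,\theta-y\rangle}d\nu_y\le32e^{T/2}\nu_y(C_y)\le e^T\nu_y(C_y).
\]
The product of these two integrals is at least $1$, by the Cauchy-Schwarz inequality. This gives the first claim below, and the choice $y=0$ gives the second:
\begin{equation}\label{Eq:Step1}
 \nu_y(C_y)\ge e^{-T}\ \text{ for every recovered }y,\qquad P(\Phi(Z)\le2T)\ge3/4 .
\end{equation}

\emph{Step 2: a data point with small posterior variance.} The set $K:=\{\Phi<3T\}$ is open and convex, and contains $0$. Let $(Z_t)$ be a standard Brownian motion in $\R^N$, and let $S$ be the minimum of $1$ and its exit time from $K$. On $\{S<1\}$, the point $Z_S$ lies on the boundary of a closed half-space disjoint from $K$. The strong Markov property and \eqref{Eq:Step1} give $P(S<1)\le2P(Z_1\notin K)\le1/2$, so that $ES\ge1/2$.

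We have $\Phi(0)=0$, $\Delta\Phi\ge0$, and $\Phi(Z_t)\le3T$ for $t\le S$. It\^o's formula, with localisation and monotone convergence, therefore gives $E\int_0^S\Delta\Phi(Z_t)\,dt\le6T$. Hence $\inf_K\Delta\Phi\le12T$, and there is a point $x$ with
\begin{equation}\label{Eq:Step2}
 \Phi(x)<3T,\qquad\sum_{i=1}^N\operatorname{Var}_{\nu_x}(\theta_i)=\Delta\Lambda(x)\le\Delta\Phi(x)\le13T .
\end{equation}

\emph{Step 3: the posterior at $x$ still responds to spikes.} Let $y=\pm Ae_i$ be recovered. Restricting the relevant integrals to $C_0$ and $C_y$ and using \eqref{Eq:Step1}, we get
\[
 \Lambda(y)\ge-\frac{A^2}8-T,\qquad \Lambda(2y)-\Lambda(y)=\log\int e^{\langle y,\theta\rangle}d\nu_y\ge\frac{7A^2}8-T .
\]
By convexity, $2\Lambda(2y)\le\Lambda(x+4y)+\Lambda(-x)$. Thus
\begin{equation}\label{Eq:Step3}
 \Lambda(x+4y)-\Lambda(x)\ge2\Lambda(2y)-\Phi(x)\ge\frac{3A^2}2-7T\ge A^2 .
\end{equation}
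Now let $i$ be an index for which both signs are recovered. Let $\mu$ be the $i$-th marginal of $\nu_x$, with mean $m$. Reflecting this coordinate if necessary, assume that $m\le0$. The $i$-th marginal of $\nu_{x+te_i}$ is the tilt $\mu_t$. With $a:=4A$, \eqref{Eq:Step3} gives $\int e^{a(\theta-m)}d\mu\ge e^{A^2}$, so that
\[
 \mu_a\big((-\infty,m+2/a)\big)\le e^{2-A^2}\le1/2 .
\]
By Lemma \ref{Lem:Valley}, $\operatorname{Var}_{\nu_x}(\theta_i)\gtrsim\omega(a,L)$. Summing over these indices and using \eqref{Eq:Step2} gives $N\omega(a,L)\lesssim a^2$, and \eqref{Eq:Implication} concludes the proof.
\end{proof}

We now apply these lemmas to one block of wavelet coefficients.

\begin{lemma}\label{Lem:Block}
Let $\zeta:=N_2^{-(\beta'-s)/d}$. There is $c>0$ such that the following hold for all large $n$ and all $L\ge1$ with $N_2\le N_1$.

\emph{(i)} If $\Pi$ is $L$-stable, then $\sup_{f_0\in\Bcal}E_{f_0}\Pi(\|f-f_0\|_{H^s}>c\zeta\,|X)\ge1/200$.

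\emph{(ii)} If $\Pi$ is as in Proposition \ref{Prop:Local}, then $\sup_{f_0\in\Bcal}E_{f_0}\Wcal_2(\Pi(\cdot|X),\delta_{f_0})\ge c\zeta$.
\end{lemma}

\begin{proof}
For a constant $M\ge1$, let
\[
 N:=\lceil MN_2\rceil,\qquad I:=\{N+1,\dots,2N\},\qquad A:=B\sqrt n\,(2N)^{-\beta'/d}.
\]
The functions $0$ and $\pm An^{-1/2}\psi_l$, $l\in I$, belong to $\Bcal$. Since $N_2\ge n^{2d/(8\beta'+d)}$, definition \eqref{Eq:Levels} gives
\begin{equation}\label{Eq:Small}
 \frac{LA^4}{\sqrt N\log N}\le\frac{B^4Ln^2}{N^{(8\beta'+d)/(2d)}\log N}\le\frac{B^4(8\beta'+d)}{2d\sqrt M}.
\end{equation}
In each part we show that, if the claim fails, the left side exceeds a universal positive constant. We fix $M$ so large that this contradicts \eqref{Eq:Small}. As $N_2\le N_1$, we then have $A\gtrsim\sqrt{\log n}$, so $A\ge24$ for large $n$. Note also that
\[
 \|f-f_0\|_{H^s}\ge N^{s/d}|f_I-f_{0,I}|,\qquad \xi:=N^{s/d}A/\sqrt n\simeq\zeta .
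\]

(i) Suppose that $E_{f_0}\Pi(\|f-f_0\|_{H^s}>\xi/8\,|X)\le1/200$ for all the $2N+1$ functions above. Under each of them, $X_{I^c}$ has the same law and is independent of $X_I$. Given $X_{I^c}$, by \eqref{Eq:BlockPost}, the posterior of $\sqrt nf_I$ has the form $\nu_x$ of Lemma \ref{Lem:FiniteDim}, with $x=\sqrt nX_I$.

The marginals of $\Pi_I$ agree almost everywhere with the $\Pi_l$. Hence, for almost every $X_{I^c}$, the Lipschitz hypothesis of that lemma holds on a dense set of arguments. It then holds everywhere, by weak continuity of $\nu_x$ and lower semicontinuity of $\Wcal_2$.

By Markov's inequality over $X_{I^c}$, each of the points $0,\pm Ae_i$ fails to be recovered with probability at most $32/200$. The probability that a failure occurs at more than $N/2$ indices $i$ is then at most $128/200$. Since $160/200<1$, Lemma \ref{Lem:FiniteDim} applies for some value of $X_{I^c}$, which gives the contradiction.

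(ii) Suppose that the supremum is at most $\xi/32$. Let $X\sim P_0$, and let $\mu^l$ be the posterior law of $\sqrt nf_l$. Its tilt $\mu^l_A$ is the posterior law of $\sqrt nf_l$ at the data $X+An^{-1/2}\psi_l$, which are generated by $An^{-1/2}\psi_l$. Therefore
\[
 E_0\Big(\sum_{l\in I}\mu^l[\theta^2]\Big)^{1/2}\le\frac A{32},\qquad E_0\big(\mu^l_A[(\theta-A)^2]\big)^{1/2}\le\frac A{32},\quad l\in I .
\]
By Markov's inequality, with probability at least $1-1/8-1/4>1/2$ we have $\sum_{l\in I}\mu^l[\theta^2]\le A^2/16$, and also $\mu^l_A[(\theta-A)^2]\le A^2/16$ for at least $N/2$ indices $l$. Fix such an $X$ at which the local Lipschitz condition holds as well. For those indices, $\mu^l$ has mean at most $A/4$, and $\mu_A^l([A/2,\infty))\ge3/4$. Since $An^{-1/2}\le Bl^{-\beta'/d}$, Lemma \ref{Lem:Valley} applies with $a=A$. It gives $N\omega(A,L)\lesssim A^2$, and \eqref{Eq:Implication} yields the contradiction.
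\end{proof}

\subsection{Upper bounds}

Let $a\ge a_0$ and $L\ge1$, and write $\nu_x(d\theta)\propto e^{-(\theta-x)^2/2}\pi_{a,L}(d\theta)$. Following the approach of \cite{DM23}, we bound the Lipschitz constant through a velocity field, which here can be computed explicitly.

\begin{lemma}\label{Lem:Stable}
The map $x\mapsto\nu_x$ is $L$-Lipschitz in $\Wcal_2$.
\end{lemma}

\begin{proof}
We may assume that $L\le e^{a^2}$. With $D:=La^2\ge10^8$, we have
\begin{equation}\label{Eq:Params}
 \frac1a\le h\le a,\qquad e^{2ah}=D,\qquad\frac{h^2}L=\frac{\log^2D}{4D},\qquad\rho\ge\frac{10a}{D^2},\qquad32\log^4D\le D .
\end{equation}
By symmetry it suffices to verify \eqref{Eq:Continuity} for $x\ge0$. Write $\nu_x=q\delta_0+(1-q)\mu$, where
\[
 U(\theta):=x\theta-V(\theta)-\frac{\theta^2}2,\qquad G:=\int e^U d\theta,\qquad\mu(\theta):=\frac{e^{U(\theta)}}G,\qquad q:=\frac1{1+\rho G}.
\]
Let $m$, $\sigma^2$ and $\bar F$ be the mean, variance and survival function of $\mu$, and let $m_+:=\mu[\theta_+]$. Then $0\le m\le m_+$ and $qG=(1-q)/\rho$.

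\emph{Step 1: the velocity.} The Stein kernel of $\mu$, cf.~\cite{Sa19}, is $\tau^0(\theta):=\mu(\theta)^{-1}\int_\theta^\infty(t-m)\mu(t)\,dt$. It is non-negative and satisfies $\mu[\tau^0]=\sigma^2$. Integrating the identity $\mu'=(x-V'-\theta)\mu$ gives
\begin{equation}\label{Eq:Stein}
 x-m=\mu[V'],\qquad(1-\tau^0(\theta))\mu(\theta)=\Cov_\mu(\one_{(\theta,\infty)},V'),\qquad1-\sigma^2=\Cov_\mu(\theta,V').
\end{equation}
Non-decreasing functions have non-negative covariance, so $\tau^0\le1$ and $\sigma\le1$. (For a Laplace prior with no atom, $\tau^0$ is the velocity, and this proves $1$-stability.) Also $|x-m|\le101a$.

For a test function $\phi$,
\[
 \frac d{dx}\nu_x[\phi]=\Cov_{\nu_x}(\phi,\theta)=\int\phi'(\theta)j(\theta)\,d\theta,\qquad j(\theta):=\int_{(\theta,\infty)}\big(t-(1-q)m\big)\nu_x(dt)\ge0 .
\]
So we may take $\tau_x(0):=0$, and $\tau_x:=j/((1-q)\mu)$ elsewhere. Explicitly,
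\[
 \tau_x=\tau^0+qm\frac{\bar F}\mu\ \text{ on }(0,\infty),\qquad 0\le\tau_x=\tau^0-qm\frac{1-\bar F}{\mu}\le\tau^0\ \text{ on }(-\infty,0).
\]
Expanding the square, and using $\tau^0\le1$ and $\int_0^\infty\bar F\,d\theta=m_+$, we obtain
\begin{equation}\label{Eq:Speed}
 \nu_x[\tau_x^2]\le\sigma^2+2qm_+^2+q^2(1-q)m_+^2J,\qquad J:=\int_0^\infty\frac{\bar F^2}\mu\,d\theta .
\end{equation}

\emph{Step 2: the range $0\le x\le100a$.} Here $U'\ge a$ on $(-\infty,0)$ and $U'\le-a$ on $(h,\infty)$. Under $\mu$, therefore, $|\theta|$ is stochastically dominated by $h$ plus an exponential variable of rate $a$. Hence $\sigma^2$ and $m_+^2$ are at most $h^2+2h/a+2/a^2\le5h^2$. Moreover $\bar F/\mu\le1/a$ on $(h,\infty)$, so $J\le a^{-2}+G\int_0^he^{-U}d\theta$. Then \eqref{Eq:Speed} gives
\[
 \nu_x[\tau_x^2]\le20h^2+\frac{5h^2}\rho(1-q)^2\int_0^he^{-U}d\theta .
\]
We claim that $(1-q)^2\int_0^he^{-U}d\theta\le1/a$. We have $U(0)=0$, and $U'=x-a-\theta$ on $(0,h)$. If $x\ge3a$, then $U'\ge a$ there and the claim follows. If $x\le3a$, then $|U'|\le2a$ there, so $\int_0^he^{-U}d\theta\le D/(2a)$ and $G\le3D/a$. In that case
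\[
 1-q\le\rho G\le30h^2/L\le8D^{-1}\log^2D,
\]
and the claim follows from \eqref{Eq:Params}. Consequently,
\[
 \nu_x[\tau_x^2]\le20h^2+\frac{5h^2}{a\rho}=\frac{5L\log^2D}{D}+\frac{L^2}2\le L^2 .
\]

\emph{Step 3: the range $x=ta$ with $t\ge100$.} Let $P_-:=\mu((-\infty,h])$. We show that $1-\sigma^2\ge P_-$, and that the last two terms in \eqref{Eq:Speed} add up to at most $P_-$. This gives $\nu_x[\tau_x^2]\le1$ and completes the proof.

The function $V'-100a\one_{(h,\infty)}$ is non-decreasing, so by \eqref{Eq:Stein},
\[
 1-\sigma^2\ge100a\Cov_\mu(\theta,\one_{(h,\infty)})\ge100a\,P_-\,\mu[(\theta-h)_+].
\]
The last expectation is non-decreasing in $x$, so it suffices to bound it at $x=100a$. There $U'\ge a$ on $(-\infty,h)$ and $U'\le-a$ on $(h,\infty)$, whence $\mu(h)\ge a/2$. Also $U'\ge-3a$ on $(h,h+1/a)$. Thus $\mu[(\theta-h)_+]\ge e^{-3}/(4a)$. Since $4e^3<100$, we get $1-\sigma^2\ge P_-$.

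Next, $U'\ge x-2a$ on $(0,h)$, so $GP_-\ge\int_{h/2}^he^Ud\theta\ge D^{(t-2)/4}/(2a)$. By \eqref{Eq:Params},
\begin{equation}\label{Eq:Atom}
 q\le\frac1{\rho G}\le D^{(10-t)/4}P_- .
\end{equation}
As $\mu$ is log-concave, $\bar F/\mu$ is non-increasing. It is thus at most $1/\mu(0)=G$ on $(0,\infty)$, and $J\le Gm_+$. Finally, $m_+\le m+\sigma\le3ta$ and $a^2\le D$. The last two terms in \eqref{Eq:Speed} therefore add up to at most
\[
 q\big(2m_+^2+m_+^3/\rho\big)\le21t^3D^3q\le21t^3D^{(22-t)/4}P_-\le P_- .\qedhere
\]
\end{proof}

\begin{remark}\label{Rem:Poincare}
Take $L=1$ and let $a\to\infty$. The bounds on $q$ in Steps 2 and 3 show that $q=1/2$ for some $x\in(0,100a)$. At that $x$, the set $(-\infty,1/a]\setminus\{0\}$ has $\nu_x$-mass $O(\rho/a)$. The function $\phi(\theta)=1\wedge a\theta_+$ then has variance tending to $1/4$, while $\nu_x[(\phi')^2]\lesssim a\rho\simeq a^{-2}\log^2a$. So the Poincar\'e constants of these posteriors diverge, although their Lipschitz constant is at most $1$.
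\end{remark}

\begin{lemma}\label{Lem:Risk}
For $y\in\R$ and $Z\sim N(0,1)$,
\[
 E\int(\theta-y)^2\,\nu_{y+Z}(d\theta)\lesssim(y^2\wedge a^2)+\omega(a,L)+e^{-a^2/40}.
\]
\end{lemma}

\begin{proof}
Since $\omega(a,e^{a^2})\lesssim e^{-a^2}$, we may assume that $L\le e^{a^2}$. For $x\ge0$, in the notation of the previous proof,
\[
 \nu_x[(\theta-x)^2]\le qx^2+\sigma^2+(x-m)^2\lesssim a^2,
\]
where \eqref{Eq:Atom} bounds $qx^2$ when $x\ge100a$. By symmetry the bound holds for all $x$. Hence $\nu_{y+Z}[(\theta-y)^2]\lesssim a^2+Z^2$, which settles the case $|y|>a/4$.

For $|x|\le a/2$ we have
\[
 \nu_x[\theta^2]\le\rho\int\theta^2e^{-a|\theta|/2}d\theta=\frac{32\rho}{a^3}=80\,\omega(a,L).
\]
If $|y|\le a/4$, the expectation in the statement is therefore at most a multiple of $y^2+\omega(a,L)+E[(a^2+Z^2)\one_{\{|Z|>a/4\}}]$. The last term is $O(e^{-a^2/40})$.
\end{proof}

\begin{lemma}\label{Lem:Sum}
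For $s\in[0,\beta')$, $L\ge1$, $f_0\in\Bcal$ and large $n$,
\[
 E_{f_0}\int\|f-f_0\|^2_{H^s}\,\Pi^{n,L}(df|X)\lesssim r_n(L)^2\big(1+\one_{\{s=s_*\}}\log n\big).
\]
\end{lemma}

\begin{proof}
Recall that $L\le n^{d/(4\beta')}$ in the construction, and note that $N_0\le\bar N:=N_1\wedge N_2$ for large $n$. For real $l\ge1$ put $w_l:=l^{2s/d}$ and $R_l:=\sqrt n\,l^{-\beta'/d}$. The numbers $y_l:=\sqrt nf_{0,l}$ satisfy $\sum_l|y_l/R_l|^p\le B^p$. Set
\[
 S_0:=N_0^{1+2s/d},\qquad S_1:=w_{N_1}R_{N_1}^2,\qquad S_2:=w_{N_2}R_{N_2}^2,\qquad\gamma:=\frac{2(2s+d)}{p(2\beta+d)}<2 .
\]
Then $nr_n(L)^2=S_0\vee S_1\vee S_2$. For $l\ge N_0$ we have $z_l=l/R_l^p$ and $lw_l=S_0z_l^\gamma$.

Since $\log(eLz)\le L\log(ez)$ for $z\ge1$, we have $a_l=a_0$ for $l\le N_0$, and $a_l\lesssim z_l$ in general. It follows that
\[
 \omega(a_l,L)\lesssim\frac{\log^2(eLz_l)}{L^2\alpha_l^6}=\frac{\alpha_l^{2-p}}{z_l},\qquad e^{-a_l^2/40}\le z_l^{-2}.
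\]
By Lemma \ref{Lem:Risk} and the inequality $y^2\wedge a^2\le|y|^pa^{2-p}$, the left side of the claim, multiplied by $n$, is at most a multiple of
\[
 \sum_{l\le N_0}w_l+\sum_{N_0<l\le\bar N}w_l\Big(|y_l|^pa_l^{2-p}+\frac{\alpha_l^{2-p}}{z_l}+z_l^{-2}\Big)+\sum_{l>\bar N}w_ly_l^2 .
\]
The first sum is $O(S_0)$, and so is $\sum_{l>N_0}w_lz_l^{-2}=S_0\sum_{l>N_0}z_l^{\gamma-2}/l$. The last sum is at most $B^2(S_1\vee S_2)$, because $w_lR_l^2$ decreases and $p<2$. What remains is at most a multiple of
\begin{equation}\label{Eq:Remaining}
 \max_lT_l'+\max_lT_l''+\sum_lT_l''/l,
\end{equation}
where $l$ ranges over $(N_0,\bar N]$ and
\begin{align*}
 T_l'&:=w_lR_l^p\log^{1-p/2}(ez_l)=S_0z_l^{\gamma-1}\log^{1-p/2}(ez_l),\\
 T_l''&:=w_lR_l^p\alpha_l^{2-p}=S_0z_l^{\gamma-\frac6{8-p}}\Big(\frac{\log(eLz_l)}L\Big)^{\frac{2(2-p)}{8-p}} .
\end{align*}

If $\gamma<1$, then $T_l'\lesssim S_0$. If $\gamma\ge1$, then $w_lR_l^p$ is non-decreasing and $\log(ez_l)\lesssim\log n=R_{N_1}^2$, so $T_l'\lesssim S_1$.

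The exponent $\gamma-6/(8-p)$ has the sign of $s-s_*$. If $s<s_*$, the bound $\log(eLz_l)\le L\log(ez_l)$ shows that $T_l''\lesssim S_0(l/N_0)^{-\eta}$ for some $\eta>0$. The last two terms in \eqref{Eq:Remaining} are then $O(S_0)$.

If $s\ge s_*$, we use instead $\log(eLz_l)\lesssim\log n$, which gives $\alpha_l\lesssim\bar\alpha_l:=(z_lL^{-2}\log^2n)^{1/(8-p)}$. The definition of $N_2$ says that $R_{N_2}^8=N_2L^{-2}\log^2n$, that is, $\bar\alpha_{N_2}=R_{N_2}$. Therefore
\[
 T_l''\lesssim w_lR_l^p\bar\alpha_l^{2-p}=S_2(l/N_2)^\lambda,
\]
where $\lambda>0$ if $s>s_*$ and $\lambda=0$ if $s=s_*$. The last two terms in \eqref{Eq:Remaining} are $O(S_2)$ in the first case and $O(S_2\log n)$ in the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACE25} S.~Agapiou, I.~Castillo and P.~Egels. Heavy-tailed and Horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543, 2025.

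\bibitem{ACE26} S.~Agapiou, I.~Castillo and P.~Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.

\bibitem{ADH21} S.~Agapiou, M.~Dashti and T.~Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. \emph{Bernoulli}, 27(3):1616--1642, 2021.

\bibitem{AW24} S.~Agapiou and S.~Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli}, 30(2):878--910, 2024.

\bibitem{AGS08} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{CSV15} I.~Castillo, J.~Schmidt-Hieber and A.~van der Vaart. Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43(5):1986--2018, 2015.

\bibitem{CLB26} A.~Chakraborty, Y.~Luo and R.~F.~Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

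\bibitem{CL25} N.~Cvetkovi\'c and H.~C.~Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.

\bibitem{DFG24} E.~Dolera, S.~Favaro and M.~Giordano. On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981, version of November 2024.

\bibitem{DFGrev} E.~Dolera, S.~Favaro and M.~Giordano. On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981, revised version.

\bibitem{DFM24} E.~Dolera, S.~Favaro and E.~Mainini. Strong posterior contraction rates via Wasserstein dynamics. \emph{Probab. Theory Related Fields}, 189:659--720, 2024.

\bibitem{DM23} E.~Dolera and E.~Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59(4):1778--1812, 2023.

\bibitem{DJ94} D.~L.~Donoho and I.~M.~Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81(3):425--455, 1994.

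\bibitem{DJKP95} D.~L.~Donoho, I.~M.~Johnstone, G.~Kerkyacharian and D.~Picard. Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. Ser. B}, 57(2):301--369, 1995.

\bibitem{E13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23(2):532--569, 2013.

\bibitem{GN16} E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem{HRS15} M.~Hoffmann, J.~Rousseau and J.~Schmidt-Hieber. On adaptive posterior concentration rates. \emph{Ann. Statist.}, 43(5):2259--2295, 2015.

\bibitem{JS05} I.~M.~Johnstone and B.~W.~Silverman. Empirical Bayes selection of wavelet thresholds. \emph{Ann. Statist.}, 33(4):1700--1752, 2005.

\bibitem{LSS09} M.~Lassas, E.~Saksman and S.~Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. \emph{Inverse Probl. Imaging}, 3(1):87--122, 2009.

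\bibitem{SDDD22} A.~Salmona, V.~De Bortoli, J.~Delon and A.~Desolneux. Can push-forward generative models fit multimodal distributions? \emph{Advances in Neural Information Processing Systems}, 35, 2022.

\bibitem{Sa19} A.~Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. \emph{Bernoulli}, 25(4B):3978--4006, 2019.

\bibitem{Sp20} B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36(5):055015, 2020.

\bibitem{S10} A.~M.~Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{T09} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
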